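# PAC-Bayesian Analysis of Co-clustering with Row and Column Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the PAC-Bayesian bound of Seldin and Tishby (2010) for discriminative prediction with co-clustering. Their bound charges the same amount for every nat of information that the clusters preserve on row and column IDs. We prove that, for bounded losses, every row and column may have its own price, provided that each observation is evaluated at the lowest price among its coordinates. Equal prices recover their upper bound up to lower-order terms.

We then determine the largest expected loss compatible with given expected training losses at the entries and expected information budgets of the rows and columns. Up to two error terms, it is the value of a convex program with one constraint per submatrix. Prices tuned to the sampling distribution and to these quantities certify this value up to an additive term of order $N^{-1/2}$, for fixed numbers of clusters and labels and fixed reference distributions. Conversely, when training losses stay away from zero and budgets are bounded, a specially constructed problem realizes a $1-\varepsilon$ fraction of the corresponding generalization gap.

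For binary prediction with a fixed number of clusters, prices computed from the sample certify the minimax order of excess loss under every sampling distribution. In an example with power-law frequencies, the earlier bound misses this order by a polynomial factor, even when minimized over all co-clusterings.

**Keywords:** co-clustering, PAC-Bayesian bounds, mutual information, non-uniform sampling, network flows

## 1. Introduction

Data matrices are rarely observed evenly. Consider two viewers in a collaborative filtering task, one with a thousand ratings and one with three. Placing either viewer in a cluster takes about the same amount of information, but the two decisions have very different statistical reliability. Moreover, information spent on the second viewer cannot be used to overfit the ratings of the first. A generalization bound should be able to exploit this.

We work in the model of Seldin and Tishby (2010). An entry is a point $x=(x_1,\dots,x_d)$ of $\mathcal X_1\times\dots\times\mathcal X_d$, where $|\mathcal X_i|=n_i$. Labels lie in a finite set $\mathcal Y$, and the loss $l(y,y')$ takes values in $[0,1]$. A co-clustering $Q$ with $m_i$ clusters along dimension $i$ and $M=\prod_i m_i$ cells predicts according to
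$$q(y|x)=\sum_{c_1,\dots,c_d}q(y|c_1,\dots,c_d)\prod_i q(c_i|x_i).$$
Let $L(Q)$ be its expected loss under $p(x,y)$, and let $\hat L(Q)$ be its empirical loss on $N$ i.i.d. observations. The main theorem of Seldin and Tishby (their Theorem 7) states that, with probability at least $1-\delta$, all $Q$ satisfy
$$kl(\hat L(Q)\|L(Q))\le\frac{\sum_i\big(n_i\bar I(X_i;C_i)+m_i\ln n_i\big)+M\ln|\mathcal Y|+\frac12\ln(4N)-\ln\delta}{N}.\tag{1}$$
Here $kl$ is the Bernoulli KL-divergence, and $\bar I$ is mutual information under the uniform distribution on $\mathcal X_i$. We write $kl^{-1}(a,u)=\max\{\lambda:kl(a\|\lambda)\le u\}$.

The leading term $\sum_i n_i\bar I(X_i;C_i)$ pools the information of all rows and columns. Later PAC-Bayesian inequalities exploit small variance (Tolstikhin and Seldin, 2013; Mhammedi et al., 2019), betting strategies (Jang et al., 2023), or unequal sample sizes (Zakerinia and Lampert, 2025). Their complexity term is still a single KL-divergence, so they inherit this pooling. It is this term that we improve.

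In Section 2 we prove a PAC-Bayesian inequality in which the coordinates of a hypothesis have separate prices. The obstacle is that rows and columns share observations, so the sample does not split into independent problems. In Section 3 we apply the inequality to co-clustering and give a matching lower bound in expectation, for bounded budgets and training losses bounded away from zero. In effect, (1) is one of a family of constraints indexed by submatrices, and the whole family determines the worst case.

Section 4 describes minimization of the new bound. Section 5 treats binary prediction with a fixed number of clusters. For instance, with frequencies proportional to $j^{-2}$, the new bound certifies an excess loss of $O(N^{-1/2}\ln N)$ on a problem where (1) cannot certify less than order $N^{-1/3}$. Related work is discussed in Section 6.

## 2. PAC-Bayesian Generalization Bounds with Prices

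This section develops the general tool. It applies whenever an observation involves only some coordinates of the hypothesis.

### 2.1 Local Losses and Pricing Rules

Let $V$ be a finite set, and let $\mathcal H$ be a finite class of hypotheses $h=(h_0,(h_v)_{v\in V})$. Every point $z$ of a finite sample space has a nonempty *scope* $\sigma(z)\subseteq V$. We assume that the loss $l(h,z)\in[0,1]$ depends on $h$ only through $h_0$ and $(h_v)_{v\in\sigma(z)}$.

For a distribution $Q$ on $\mathcal H$, put $L(Q)=\mathbb E_{Q(h)}\mathbb E_{p(z)}l(h,z)$. For $A\subseteq V$, let $Q_A$ be the marginal of $(h_0,(h_v)_{v\in A})$. The sample $z_1,\dots,z_N$ is i.i.d. according to $p$.

A *pricing rule* with cap $W>0$ and spread $b$ specifies, for each $s=1,\dots,N$:

- prices $w_s(v)\in[0,W]$ for the coordinates;
- centers $\mu_s(z)$, taking values in a fixed subinterval of $[0,1]$ of length $b$.

Both functions may depend on $p$ and on $z_1,\dots,z_{s-1}$. We define
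$$w_s(z)=\min_{v\in\sigma(z)}w_s(v),\qquad \bar w(v)=\max_s w_s(v).$$
We require $\mu_s(z)>1-w_s(z)$ when $w_s(z)>0$, and $\mu_s(z)=1$ when $w_s(z)=0$.

The *priced loss* is
$$\phi(l;w,\mu)=\mu-w\ln\Big(1-\frac{l-\mu}{w}\Big),\qquad\phi(l;0,1)=1.$$
It is nondecreasing and convex in $l$, and $\phi(l;w,\mu)\ge l$. Its empirical average is
$$\hat\Phi(Q)=\frac1N\sum_{s=1}^N\mathbb E_{Q(h)}\,\phi\big(l(h,z_s);w_s(z_s),\mu_s(z_s)\big).$$

### 2.2 PAC-Bayesian Theorem

**Theorem 1.** *Fix a prior $P$ on $\mathcal H$, a pricing rule, and $\delta\in(0,1)$. Let $A_t=\{v:\bar w(v)>t\}$. With probability at least $1-\delta$, all $Q$ satisfy*
$$L(Q)\le\hat\Phi(Q)+\frac1N\int_0^W KL(Q_{A_t}\|P_{A_t})\,dt+\frac{W\ln(2/\delta)}{N}+b\sqrt{\frac{\ln(2/\delta)}{2N}}.\tag{2}$$
*For any sample-dependent $Q$, the inequality also holds in expectation without the last two terms.*

**Remarks:**

1. The integral is a multilevel relative entropy in the sense of Asadi and Abbe (2020). Here its levels may depend on the sample.

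2. The logarithmic form of $\phi$ comes from betting arguments (Jang et al., 2023). To relate it to $kl$, let $0<a<\lambda<1$ and
$$\omega=\frac{\lambda(1-\lambda)}{\lambda-a}>1-\lambda.$$
Then $\phi(1;\omega,\lambda)=\lambda-\omega\ln\frac a\lambda$ and $\phi(0;\omega,\lambda)=\lambda-\omega\ln\frac{1-a}{1-\lambda}$. By convexity and monotonicity, every random $l\in[0,1]$ with mean at most $a$ satisfies
$$\mathbb E\,\phi(l;\omega,\lambda)\le\lambda-\omega\,kl(a\|\lambda).\tag{3}$$

### 2.3 Proof of the PAC-Bayesian Theorem

We use the change of measure inequality $\mathbb E_Qf\le KL(Q\|P)+\ln\mathbb E_Pe^f$ once for every price level $t$. Level $t$ involves only those observations whose entire scope is priced above $t$.

**Proof of Theorem 1.** For $t\in(0,W)$ define
$$u_{s,t}(h,z)=\begin{cases}\dfrac{l(h,z)-\mu_s(z)}{w_s(z)}&\text{if }w_s(z)>t,\\[4pt]0&\text{otherwise,}\end{cases}$$
and let $\bar u_{s,t}(h)=\sum_zp(z)u_{s,t}(h,z)$. The condition on the centers gives $u_{s,t}<1$, so
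$$G_t(h)=\prod_{s=1}^N\big(1-u_{s,t}(h,z_s)\big)e^{\bar u_{s,t}(h)}$$
is a product of positive factors. Given $z_1,\dots,z_{s-1}$, the $s$-th factor has mean $(1-\bar u_{s,t})e^{\bar u_{s,t}}\le1$. Hence $\mathbb E\,G_t(h)\le1$, and
$$\bar G=\frac1W\int_0^W\mathbb E_{P(h)}G_t(h)\,dt$$
satisfies $\mathbb E\,\bar G\le1$.

Now fix the sample. If $w_s(z)>t$, then $\sigma(z)\subseteq A_t$. Thus $G_t$ is a function of $(h_0,(h_v)_{v\in A_t})$ alone, and change of measure on these coordinates gives
$$\mathbb E_Q\ln G_t\le KL(Q_{A_t}\|P_{A_t})+\ln\mathbb E_PG_t.\tag{4}$$

We integrate (4) over $t$. Since $l-\mu_s\le0$ wherever $w_s=0$,
$$\int_0^W\bar u_{s,t}(h)\,dt=\mathbb E_p\big[(l-\mu_s)\mathbf 1\{w_s>0\}\big]\ge\mathbb E_p\,l(h,z)-\mathbb E_p\,\mu_s(z).$$
By the definition of $\phi$,
$$\int_0^W\ln\big(1-u_{s,t}(h,z_s)\big)\,dt=\mu_s(z_s)-\phi\big(l(h,z_s);w_s(z_s),\mu_s(z_s)\big).$$
Put $\Delta=\frac1N\sum_s(\mathbb E_p\mu_s(z)-\mu_s(z_s))$. Applying Jensen's inequality to the integral of the last term of (4), we obtain for all $Q$
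$$L(Q)\le\hat\Phi(Q)+\frac1N\int_0^WKL(Q_{A_t}\|P_{A_t})\,dt+\frac WN\ln\bar G+\Delta .$$

By Markov's inequality, $\bar G\le2/\delta$ with probability at least $1-\delta/2$. The summands of $\Delta$ are martingale differences with conditional range at most $b$. By the Azuma–Hoeffding inequality, $\Delta\le b\sqrt{\ln(2/\delta)/(2N)}$ with probability at least $1-\delta/2$. This proves (2).

The statement in expectation follows from $\mathbb E\ln\bar G\le0$ and $\mathbb E\Delta=0$. ∎

## 3. PAC-Bayesian Analysis of Co-clustering

From now on $V$ is the disjoint union of $\mathcal X_1,\dots,\mathcal X_d$, and we call its elements IDs. The scope of $z=(x,y)$ consists of the $d$ coordinates of $x$. We write $v\in x$ if $v$ is one of them, and $x\subseteq A$ if all of them lie in $A$. The observations are $z_s=(x^s,y^s)$. The numbers $m_i$ are fixed; a union bound allows their selection.

### 3.1 Discriminative Prediction with Priced Information

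Given reference distributions $r_i$ on $\{1,\dots,m_i\}$, the information spent on $v\in\mathcal X_i$ is
$$D(v)=KL\big(q(\cdot|v)\,\|\,r_i\big).$$
If $r_i$ is the average of $q(\cdot|v)$ over $\mathcal X_i$, then $\sum_{v\in\mathcal X_i}D(v)=n_i\bar I(X_i;C_i)$. Put
$$K_0=M\ln|\mathcal Y|+\ln\frac2\delta,\qquad K=K_0+\sum_i(m_i-1)\ln(n_i+1).$$
For a co-clustering, $\hat\Phi(Q)$ is the average over $s$ of $\mathbb E_{q(y'|x^s)}\phi(l(y^s,y');w_s(z_s),\mu_s(z_s))$.

**Theorem 2.** *For any $p$, any loss with values in $[0,1]$, and any pricing rule, with probability at least $1-\delta$, all co-clusterings $Q$ and all references satisfy*
$$L(Q)\le\hat\Phi(Q)+\frac{\sum_{v\in V}\bar w(v)D(v)+WK}{N}+b\sqrt{\frac{\ln(2/\delta)}{2N}}.\tag{5}$$
*For sample-dependent $Q$ and references, (5) also holds in expectation. If the references are fixed before sampling, $K$ may be replaced by $K_0$, here and in Theorems 4 and 5.*

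**Remark:** Equal prices give back (1). Take $w_s\equiv W=\omega$ and $\mu_s\equiv\lambda$ as in (3), so that $b=0$. Whenever $\hat L(Q)\le a$, (5) yields
$$L(Q)\le\lambda-\omega\Big[kl(a\|\lambda)-\frac{\sum_in_i\bar I(X_i;C_i)+K}{N}\Big].$$
Take a union bound over the fewer than $N^2$ pairs $a<\lambda$ of multiples of $1/N$ in $(0,1)$, and round upwards. This gives
$$L(Q)\le kl^{-1}\Big(\min\{1,\hat L(Q)+\tfrac1N\},\ \frac{\sum_in_i\bar I(X_i;C_i)+K+2\ln N}{N}\Big)+\frac1N .$$
Lower bounds on $L(Q)$ follow by replacing $l$ with $1-l$.

**Discussion:** A high price keeps $\phi$ close to the actual loss but makes information expensive. For a frequently observed ID the first effect dominates, and for a rare ID the second does. Bound (5) settles this trade-off for each ID separately. The costs do not add up over dimensions: an observation is inflated only once, at the price of its cheapest coordinate. This is what allows the bound to have the right leading constant.

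**Proof of Theorem 2.** Apply Theorem 1 with the hypothesis space and prior of the next subsection. Substitute Lemma 3 and use $\int_0^W\mathbf 1\{v\in A_t\}\,dt=\bar w(v)$. ∎

### 3.2 Hypothesis Space and Prior

Following Seldin and Tishby, a hypothesis consists of a cluster $h_v$ for every ID and a table $h_0$ of cell labels. A co-clustering $Q$ draws these independently from $q(\cdot|v)$ and $q(\cdot|c_1,\dots,c_d)$. The resulting prediction at $x$ has law $q(\cdot|x)$. We need a prior that behaves well on every subset of IDs.

**Lemma 3.** *There is a prior $P$ such that, for all $Q$, all references, and all $A\subseteq V$,*
$$KL(Q_A\|P_A)\le\sum_{v\in A}D(v)+\sum_i(m_i-1)\ln(n_i+1)+M\ln|\mathcal Y|.$$
*For fixed references there is a prior for which the middle term is absent.*

**Proof.** Let $h_0$ be uniform, which contributes at most $M\ln|\mathcal Y|$. For fixed references, draw the $h_v$ independently from them.

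Otherwise, independently for each dimension, draw a point uniformly from the simplex and then draw the $h_v$ i.i.d. from it. An assignment of $n\le n_i$ IDs with cluster sizes $(k_c)$ has probability
$$\binom{n+m_i-1}{m_i-1}^{-1}\binom{n}{k_1,\dots,k_{m_i}}^{-1}\ge(n_i+1)^{-(m_i-1)}\prod_cr_i(c)^{k_c}$$
for every $r_i$, because multinomial probabilities are at most one. Substituting this into $\mathbb E_Q\ln(Q_A/P_A)$ proves the claim. ∎

### 3.3 Prices Computed from the Sample

The next bound requires no knowledge of $p$. Let $N_v$ be the number of observations containing $v$, and put
$$T_i=\sum_{v\in\mathcal X_i}\sqrt{N_v},\qquad J_i=\sum_{v\in\mathcal X_i}\sqrt{N_v+1}\,D(v).$$

**Theorem 4.** *For fixed $\eta_1,\dots,\eta_d>0$, with probability at least $1-\delta$, all $Q$ and all references satisfy*
$$L(Q)\le\hat L(Q)+\frac1N\sum_i\Big(\eta_iJ_i+\frac{T_i}{4\eta_i}\Big)+\frac32\sqrt{\frac K{2N}}.\tag{6}$$
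*This also holds in expectation. With $K'=K+d\ln\log_2(8N)$, with probability at least $1-\delta$, all $Q$ and all references satisfy*
$$L(Q)\le\hat L(Q)+\frac{1.07}N\sum_i\sqrt{T_iJ_i}+\frac32\sqrt{\frac{K'}{2N}}.\tag{7}$$

**Discussion:** For the best reference, $J_i$ equals $\sum_{v\in\mathcal X_i}\sqrt{N_v+1}$ times the mutual information of $X_i$ and $C_i$ when $X_i$ is distributed in proportion to $\sqrt{N_v+1}$. If unobserved IDs are assigned the reference distribution, the role of $n_i$ is played, up to a factor $\sqrt2$, by $T_i^2/N\le n_i$. This is the exponential of the Rényi entropy of order $1/2$ of the empirical marginal. For evenly sampled data, (7) can be weaker than (1), and equal prices should then be used.

**Proof.** Let $W=\sqrt{N/(8K)}$. For $v\in\mathcal X_i$ set
$$w_s(v)=\min\Big\{W,\ \eta_i\sqrt{1+N_v^{<s}}\Big\},$$
where $N_v^{<s}$ counts the occurrences of $v$ before time $s$. At price $w$, use the center
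$$\mu=\frac1{1-e^{-1/w}}-w=\frac12+\frac12\Big(\coth\frac1{2w}-2w\Big).$$
It exceeds $1-w$ and lies in $[\frac12,1]$, so $b=\frac12$.

Direct substitution gives $\phi(1)-\phi(0)=1$ and $\phi(0)=\mu+w\ln(1-\mu+\mu e^{-1/w})$. Hoeffding's lemma bounds the latter by $1/(8w)$. By convexity, $\phi(l)\le l+1/(8w)$. Furthermore,
$$\sum_s\frac1{w_s(z_s)}\le\frac NW+\sum_i\frac1{\eta_i}\sum_{v\in\mathcal X_i}\sum_{j=1}^{N_v}\frac1{\sqrt j}\le\frac NW+\sum_i\frac{2T_i}{\eta_i}.$$
Since $\bar w(v)\le\eta_i\sqrt{N_v+1}$ and $\frac1{8W}+\frac{WK}N=\sqrt{K/(2N)}$, bound (5) implies (6).

For (7), define $W$ using $K'$. Take a union bound over $\eta_i\in\{2^{-j}W:0\le j\le\lceil\log_2(2N)\rceil\}$, a grid of at most $\log_2(8N)$ values. The unconstrained minimizer $\eta_i^*=\sqrt{T_i/(4J_i)}$ gives the value $\sqrt{T_iJ_i}$. There are three cases.

- If $\eta_i^*$ is within the range of the grid, rounding costs a factor of at most $(\sqrt2+1/\sqrt2)/2<1.07$.
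- If $\eta_i^*>W$, take $\eta_i=W$. All prices along dimension $i$ then equal $W$, so the term with $T_i$ is not needed, and $WJ_i\le\sqrt{T_iJ_i}$.
- If $\eta_i^*$ is below the grid, then $\eta_i^*<1/(2\sqrt N)$. Since $T_i\ge\sqrt N$, we get $\sqrt{T_iJ_i}=T_i/(2\eta_i^*)\ge N$, and (7) is trivial. ∎

### 3.4 Optimality of the Bound

Fix a sampling distribution $p(x)$, a sample size $N$, training losses $a_x\in(0,1)$, and budgets $k(v)>0$. In this subsection $x$ ranges over the support of $p$.

An *instance* consists of cluster numbers, a label space, a loss, a distribution $p(y|x)$, and a learner that returns $Q$ and references. It is *admissible* if, for all $v$ and $x$,
$$\mathbb E\,D(v)\le k(v),\qquad \mathbb E\Big[\frac1N\sum_s\mathbf 1\{x^s=x\}\,\mathbb E_{q(y'|x)}l(y^s,y')\Big]\le p(x)a_x .$$
Let $\bar a=\sum_xp(x)a_x$. Let $B$ be the maximum of $\sum_xp(x)\lambda_x$ over $\lambda_x\in[a_x,1)$, subject to
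$$N\sum_{x\subseteq A}p(x)\,kl(a_x\|\lambda_x)\le\sum_{v\in A}k(v)\qquad\text{for every }A\subseteq V.\tag{8}$$

**Theorem 5.**

*(i) If $N\ge4K$, there is a pricing rule, determined by $(p(x),a,k,N,K)$, under which every admissible instance with this value of $K$ satisfies*
$$\mathbb E\,L(Q)\le\mathbb E\big[\text{right-hand side of (5)}\big]\le B+3\sqrt{K/N}.$$

*(ii) Let $\varepsilon,a_0\in(0,1)$ and $k_0>0$. There are a number of clusters $m$, a finite $\mathcal Y$, and a $\{0,1\}$-valued loss, depending only on $(\varepsilon,a_0,k_0,d)$, with the following property. For all $n_i$, $p(x)$ and $N$, and all $a_x\ge a_0$ and $k(v)\le k_0$, some admissible instance with $m_i=m$ and uniform references satisfies, on every sample,*
$$L(Q)-\bar a\ge(1-\varepsilon)(B-\bar a).$$

**Discussion:** The references in (ii) are fixed, so (i) applies to those instances with the constant $K_0$. The two parts therefore agree up to a factor $1-\varepsilon$ in the gap and an additive $O(N^{-1/2})$, uniformly in $n_i$ and $p(x)$. Any bound valid for all bounded losses must cover the loss in (ii), whatever its method of proof.

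The single constraint $A=V$ and convexity give $B\le kl^{-1}(\bar a,\sum_vk(v)/N)$, which is the form of the leading part of (1). If $a_x$ is constant, strict convexity shows that equality requires constant $\lambda_x$. Equality then holds exactly when
$$p\{x:x\subseteq A\}\le\frac{\sum_{v\in A}k(v)}{\sum_{v\in V}k(v)}\qquad\text{for all }A.$$
Thus pooling is lossy as soon as some submatrix receives a larger share of the observations than of the information.

#### 3.4.1 Proofs

We first construct optimal prices. We use the supply–demand theorem (Gale, 1957) in the following form. Given demands $f(x)\ge0$, there are flows $f(x,v)\ge0$, for $v\in x$, with
$$\sum_{v\in x}f(x,v)=f(x),\qquad\sum_{x\ni v}f(x,v)\le k(v)$$
if and only if $\sum_{x\subseteq A}f(x)\le\sum_{v\in A}k(v)$ for all $A$.

Consequently, $B$ is the maximum over this compact set of flows of
$$\sum_xp(x)\lambda_x,\qquad\lambda_x=kl^{-1}\Big(a_x,\frac{f(x)}{Np(x)}\Big).$$
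The derivative in $f(x)$ is $\omega_x/N$, where $\omega_x=\lambda_x(1-\lambda_x)/(\lambda_x-a_x)$. It is finite and positive for $f(x)>0$, and infinite at $f(x)=0$.

Fix a maximizing flow. Every $f(x)$ is positive. Otherwise, a coordinate of $x$ could send it a small amount, taken from unused budget or from another entry, and increase the objective.

Define $w(v)=\max_{x\ni v}\omega_x$, or $w(v)=0$ if $v$ occurs in no entry. By optimality, an ID with $w(v)>0$ uses its whole budget and sends flow only to entries with $\omega_x=w(v)$. Since each entry receives flow from some coordinate,
$$\min_{v\in x}w(v)=\omega_x,\qquad\sum_vw(v)k(v)=\sum_x\omega_xf(x)=N\sum_xp(x)\,\omega_x\,kl(a_x\|\lambda_x).\tag{9}$$

**Proof of Theorem 5(i).** Let $W=\sqrt{N/K}\ge2$. At all times, use prices $\min\{w(v),W\}$ and centers $\lambda_x$, with center $1$ outside the support. We have
$$\phi(l;W,\mu)\le l+1/W,$$
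because $-\ln(1-u)\le u+u^2$ for $|u|\le\frac12$. Also $l\le\phi(l;\omega_x,\lambda_x)$, so the cap raises $\phi$ by at most $1/W$.

Applying (3) at each entry gives
$$\mathbb E\,\hat\Phi(Q)\le\sum_xp(x)\big[\lambda_x-\omega_x\,kl(a_x\|\lambda_x)\big]+\frac1W .$$
The expected information term in (5) is at most $\frac1N\sum_vw(v)k(v)$, which cancels the $kl$ terms by (9). What remains is at most
$$B+\frac1W+\frac{WK}N+\sqrt{\frac K{2N}}\le B+3\sqrt{\frac KN}.\qquad∎$$

Part (ii) uses the same flow and is proved in Appendix A.

## 4. Algorithms

Once the pricing rule has been run on the sample, (5) depends on $Q$ and the references only through
$$N\hat\Phi(Q)+\sum_v\bar w(v)D(v).$$
The function $\hat\Phi$ is linear in the assignments along any one dimension. For positive prices, the exact minimizers over these assignments and over the reference are, respectively,
$$q(c|v)\propto r_i(c)\exp\Big(-\frac N{\bar w(v)}\frac{\partial\hat\Phi(Q)}{\partial q(c|v)}\Big),\qquad r_i(c)=\frac{\sum_{v\in\mathcal X_i}\bar w(v)q(c|v)}{\sum_{v\in\mathcal X_i}\bar w(v)}.$$
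Each cell then takes the label with the smallest priced loss. No step increases the bound, although a global minimum is not guaranteed. This is the alternating scheme of Seldin and Tishby with a separate temperature for every ID.

## 5. Applications

We now compare the best guarantees that (1) and (6) can provide. Let $p(v)$ be the marginal probability of $v$, and put
$$\Gamma=\sum_{v\in V}\min\Big\{p(v),\sqrt{p(v)/N}\Big\},\qquad L^*=\min_QL(Q).$$
Let $U(Q)$ be the right-hand side of (6) with $\eta_i=1$, uniform references, and $K_0$ in place of $K$.

**Theorem 6.** *Consider binary labels and the zero-one loss, with $d$, $\delta$ and $m_i\ge2$ fixed.*

*(i) For every $p$, a minimizer $\hat Q$ of $U$ satisfies $\mathbb E\,L(\hat Q)\le\mathbb E\,U(\hat Q)\le L^*+C\,\Gamma$, where $C$ depends only on $d$, $\delta$ and the $m_i$.*

*(ii) For every $p(x)$ and every learner, some $p(y|x)$ gives $\mathbb E\,L(Q)\ge L^*+\Gamma/(9d)$.*

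*(iii) Fix $\zeta>1$, and let $d=2$ and $n_1=n_2\ge N$. Draw the row and column independently from $\pi(j)\propto j^{-\zeta}$. Let the label be the parity of the row, flipped with probability $1/4$. Then*
$$\Gamma=O\big(N^{-\min\{1/2,\,1-1/\zeta\}}\ln N\big).$$
*On the other hand, there is $c_\zeta>0$ such that, with probability tending to one,*
$$\inf_Q\ kl^{-1}\Big(\hat L(Q),\frac{\sum_in_i\bar I(X_i;C_i)}N\Big)\ge L^*+c_\zeta\,N^{-(\zeta-1)/(2\zeta-1)}.$$

The proof is in Appendix B.

**Discussion:** For every $\zeta>1$ we have $\frac{\zeta-1}{2\zeta-1}<\min\{\frac12,1-\frac1\zeta\}$, so the separation is polynomial. Part (iii) discards all lower-order terms of (1), so no improvement of those terms can close it. A learner guided by (1) must either leave moderately rare rows unclustered or pay for them at the same rate as for the most frequent rows.

## 6. Related Work

Apart from (1), the closest results concern multi-task learning, where every observation belongs to a single task. Amit and Meir (2018) give each task its own complexity term. Zakerinia and Lampert (2025) bound a sample-size-weighted sum of per-task $kl$ terms by one KL-divergence, which is analogous to the constraint $A=V$ in (8). Neither treats overlapping scopes such as rows and columns.

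The proof of Theorem 1 draws on martingale PAC-Bayesian arguments (Seldin et al., 2012) and on betting (Jang et al., 2023). Asadi and Abbe (2020) obtain multilevel relative entropies by chaining over the layers of a network. Our levels instead select observations by their scopes. The square-root prices of Theorem 4 are modeled on AdaGrad (Duchi et al., 2011).

Constraints indexed by subsets of coordinates appear in the nonhierarchical random energy model of Bolthausen and Kistler (2006). The exchange argument behind (9) is familiar from load balancing (Hajek, 1990). The learner in Appendix A is a modified likelihood encoder (Cuff, 2013).

Gao et al. (2016) determine minimax rates for biclustering under uniform sampling. For low-rank matrices under non-uniform sampling, Foygel et al. (2011) weight the trace norm, and Xi et al. (2024) obtain entry-specific bounds from submatrices. Sums of square roots such as $\Gamma$ are known from distribution estimation (Berend and Kontorovich, 2013) and random matrix norms (Gittens and Tropp, 2009). We claim no novelty for that functional. The contributions here are the priced bound, its optimality, and its separation from (1).

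## 7. Discussion and Future Work

Information stored about a row can account for overfitting only within that row. Theorem 5 shows that, in the worst case and under its assumptions, this is the only restriction. Information behaves like a flow from IDs to their entries, and the optimal prices are the dual variables of this flow.

Several questions remain. The optimal prices use the sampling distribution and target values of the losses and budgets. For sample-based prices we have proved only the order optimality of Theorem 6. The lower bound of Theorem 5 uses a specially designed loss, so particular losses may admit better constants. Finally, we have left the term $M\ln|\mathcal Y|$ unchanged, and we have not evaluated the bound experimentally.

## Appendix A. Proof of Theorem 5(ii)

**Parameters.** Put
$$\theta=\frac\varepsilon2,\qquad\gamma=\frac{\theta a_0}8,\qquad C_0=\frac1\theta\exp\frac{2k_0}{\theta\gamma},\qquad m=\Big\lceil\frac{C_0}{\theta\gamma^3}\Big\rceil.$$
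Take the maximizing flow of Section 3.4.1. Let $g_x=\lambda_x-a_x>0$ and $\kappa_x=a_x-a_0g_x\in(0,1)$. Define
$$\alpha_x=(1-\theta)a_x+\theta\kappa_x=a_x-\theta a_0g_x,\qquad\beta_x=(1-\theta)\lambda_x+\theta\kappa_x\ge\lambda_x-\varepsilon g_x.$$
Then $0<\beta_x-\alpha_x\le g_x$. By joint convexity, $kl(\alpha_x\|\beta_x)\le kl(a_x\|\lambda_x)$.

Let $\rho_x(1)=\alpha_x/\beta_x$ and $\rho_x(0)=(1-\alpha_x)/(1-\beta_x)$. Since $1-\alpha_x\le1-\kappa_x$ and $1-\beta_x\ge\theta(1-\kappa_x)$,
$$0<\rho_x(1)<1<\rho_x(0)\le1/\theta .$$
On $(0,1/\theta]$, Taylor's formula gives $\rho\ln\rho-\rho+1\ge\theta(\rho-1)^2/2$. Therefore, under Bernoulli$(\beta_x)$,
$$\mathbb E\rho_x=1,\qquad\mathbb E[\rho_x\ln\rho_x]=kl(\alpha_x\|\beta_x),\qquad\mathbb E\rho_x^2\le\min\big\{1/\theta,\ e^{2kl(\alpha_x\|\beta_x)/\theta}\big\}.\tag{10}$$

**The problem.** Let $\mathcal Y$ be the disjoint union of $\{1,\dots,d\}\times\{0,1\}^m$ and $\{1,\dots,m\}^d$. Set
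$$l\big((i,\xi),(c_1,\dots,c_d)\big)=\xi(c_i),$$
and let the loss be zero on all other pairs.

Given $x$, the label is $(i,\xi)$, where $i$ is chosen with probability $f(x,x_i)/f(x)$. Independently, $\xi$ has i.i.d. Bernoulli$(\beta_x)$ coordinates. We say that the ID $x_i$ *owns* the observation.

The learner labels each cell with its own index. Whatever its assignments,
$$L(Q)=\sum_xp(x)\beta_x\ge B-\varepsilon(B-\bar a).$$
It remains to choose admissible assignments. Define
$$R_v(c)=\prod_{s\text{ owned by }v}\rho_{x^s}(\xi_s(c)),\qquad\bar R_v=\frac1m\sum_cR_v(c),$$
$$q(c|v)=\frac{R_v(c)}{m\max\{1,\bar R_v\}}+\frac{(1-\bar R_v)_+}{m}.$$
Let $\mathcal F$ denote the entries and owners of all observations. Given $\mathcal F$, the variables $R_v(1),\dots,R_v(m)$ are i.i.d. with mean one.

**Information.** The distribution $q(\cdot|v)$ is a mixture of $R_v/(m\bar R_v)$, with weight $\min\{1,\bar R_v\}\le\bar R_v$, and the uniform distribution. By convexity,
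$$D(v)\le\frac1m\sum_cR_v(c)\ln R_v(c)-\bar R_v\ln\bar R_v .$$
Jensen's inequality gives $\mathbb E[\bar R_v\ln\bar R_v]\ge0$. Using (10) and $f(x)=Np(x)kl(a_x\|\lambda_x)$,
$$\mathbb E\,D(v)\le\mathbb E\sum_{s\text{ owned by }v}kl(\alpha_{x^s}\|\beta_{x^s})=N\sum_{x\ni v}p(x)\frac{f(x,v)}{f(x)}kl(\alpha_x\|\beta_x)\le k(v).\tag{11}$$

**Training loss.** Fix $s$, and condition on $x^s=x$ and on its owner $v$. We drop the subscripts $x$ and $v$. The training loss on this observation is $\sum_cq(c|v)\xi_s(c)$.

Let $R'$ be $R(1)$ without the factor of observation $s$, and let $R''=\sum_{c\ge2}R(c)$. Given $\mathcal F$, the variables $\xi_s(1)$, $R'$ and $R''$ are independent. We have $q(1|v)=\psi(R(1))$, where
$$\psi(u)=\frac u{\max\{m,u+R''\}}+\frac1m\Big(1-\frac{u+R''}m\Big)_+ .$$
By symmetry among the clusters,
$$\beta-\mathbb E\Big[\sum_cq(c|v)\xi_s(c)\,\Big|\,\mathcal F\Big]=m\beta(1-\beta)\,\mathbb E\big[\psi(\rho(0)R')-\psi(\rho(1)R')\,\big|\,\mathcal F\big].\tag{12}$$

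The function $\psi$ is continuous. Its derivative is $(1-1/m)/m$ when $u+R''<m$, and $R''/(u+R'')^2$ when $u+R''>m$. Thus the difference inside (12) is always nonnegative. If $u\le\gamma m$ and $R''\le(1+\gamma)m$, then
$$m\psi'(u)\ge\min\Big\{1-\frac1m,\ \frac{1-\gamma}{(1+2\gamma)^2}\Big\}\ge1-5\gamma .$$
Since $\beta(1-\beta)(\rho(0)-\rho(1))=\beta-\alpha$, the right-hand side of (12) is at least
$$(1-5\gamma)(\beta-\alpha)\ \mathbb E\big[R'\mathbf 1\{R'\le\theta\gamma m\}\,\big|\,\mathcal F\big]\ \Pr\big(R''\le(1+\gamma)m\,\big|\,\mathcal F\big).\tag{13}$$

The other observations are independent of observation $s$. By (11) and Markov's inequality, with probability at least $1-\gamma$, the sum of $kl(\alpha_{x^{s'}}\|\beta_{x^{s'}})$ over $s'\ne s$ owned by $v$ is at most $k_0/\gamma$. On this $\mathcal F$-measurable event, (10) bounds the conditional second moments of $R'$ and of every $R(c)$ by $C_0$. Hence
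$$\mathbb E\big[R'\mathbf 1\{R'>\theta\gamma m\}\,\big|\,\mathcal F\big]\le\frac{C_0}{\theta\gamma m}\le\gamma,\qquad\Pr\big(R''>(1+\gamma)m\,\big|\,\mathcal F\big)\le\frac{C_0}{\gamma^2m}\le\gamma,$$
where the second bound is Chebyshev's inequality.

The average of (13) is therefore at least $(1-5\gamma)(1-\gamma)^3(\beta-\alpha)\ge(1-8\gamma)(\beta-\alpha)$. The expected training loss at $x$ is at most
$$\alpha_x+8\gamma(\beta_x-\alpha_x)\le\alpha_x+\theta a_0g_x=a_x .$$
Together with (11), this proves admissibility. ∎

## Appendix B. Proof of Theorem 6

**Part (i).** For any $Q$, let $Q^\circ$ be obtained by making the assignments of unobserved IDs uniform. This leaves $\hat L$ unchanged. Observed IDs satisfy $D(v)\le\ln m_i$ and $N_v+1\le2N_v$, so
$$U(Q^\circ)\le\hat L(Q)+\Xi,\qquad\Xi=\frac1N\sum_i\Big(\sqrt2\ln m_i+\frac14\Big)T_i+\frac32\sqrt{\frac{K_0}{2N}}.\tag{14}$$
We have $\mathbb E\sqrt{N_v}\le\min\{Np(v),\sqrt{Np(v)}\}$ and $\Gamma\ge N^{-1/2}$. Thus $\mathbb E\,\Xi\le C\Gamma$. Apply (14) to a minimizer of $L$, and use (6) in expectation.

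**Part (ii).** We use Assouad's argument. Choose a dimension $i$ that contributes at least $\Gamma/d$ to $\Gamma$. For $\chi\in\{0,1\}^{\mathcal X_i}$, let the label of an entry with $x_i=v$ equal $\chi_v$ with probability $(1+\epsilon_v)/2$, where
$$\epsilon_v=\tfrac12\min\{1,(Np(v))^{-1/2}\}.$$
The Bayes predictor needs only two clusters. The excess loss is therefore $\sum_{v\in\mathcal X_i}p(v)\epsilon_v\Pr(y'\ne\chi_v\mid x_i=v)$.

The KL-divergence between two sample distributions that differ only in $\chi_v$ is
$$Np(v)\,\epsilon_v\ln\frac{1+\epsilon_v}{1-\epsilon_v}\le2\ln3\cdot Np(v)\epsilon_v^2\le\frac{\ln3}2 .$$
By Pinsker's inequality, their total variation distance is below $0.53$. Averaged over uniform $\chi$, each error probability is at least $(1-0.53)/2>2/9$. The average excess loss is thus at least $\Gamma/(9d)$.

**Part (iii).** Splitting the sum at $j=N^{1/\zeta}$ gives the bound on $\Gamma$. Here $L^*=1/4$. Put $\tau=N^{-(\zeta-1)/(2\zeta-1)}$.

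For every $Q$, the difference $L(Q)-L(Q^\circ)$ is at most the total probability of the unobserved IDs. The expectation of this total is $\sum_vp(v)(1-p(v))^N\le\Gamma$. Apply (6) and (14) with $\delta=1/N$. Since $\Gamma+\sqrt{\ln N/N}=o(\tau)$, Markov's inequality shows that, with probability tending to one,
$$\hat L(Q)\ge L(Q)-o(\tau)\qquad\text{uniformly in }Q.\tag{15}$$

Assume (15), and let $t=\lceil N^{1/(2\zeta-1)}\rceil$. Then $t=o(N)$, and both $\sqrt{t/N}$ and $t^{1-\zeta}$ are of order $\tau$. We distinguish two cases.

Suppose first that $n_1\bar I(X_1;C_1)>t$. The bound under consideration is then at least $\lambda=kl^{-1}(a,t/N)$, where $a=\frac14-o(\tau)$. We have $\lambda\to\frac14$ and
$$\frac tN=kl(a\|\lambda)\le\frac{(\lambda-a)^2}{\lambda(1-\lambda)}.$$
Hence $\lambda\ge\frac14+\Omega(\tau)$.

Suppose next that $n_1\bar I(X_1;C_1)\le t$. With the average assignment as reference, $\sum_jD(j)\le t$. By Pinsker's inequality and the triangle inequality, the total variation distance between the assignments of rows $2j-1$ and $2j$ is at most $\sqrt{D(2j-1)+D(2j)}$. At most $4t$ such pairs therefore have distance above $\frac12$.

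For large $N$ we have $10t\le n_1$, so at least $t$ of the first $5t$ pairs have distance at most $\frac12$. The two rows of such a pair have opposite Bayes labels and the same distribution of columns. Their probabilities of predicting the non-Bayes label thus sum to at least $\frac12$. Each such prediction has excess loss $\frac12$, and so
$$L(Q)-\tfrac14\ge\tfrac14\,t\,\pi(10t)=\Omega(\tau).$$
The bound is at least $\hat L(Q)$, and (15) completes the proof. ∎
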